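# Truthful Online Scheduling of Elastic Jobs with Slack: A Tight $\sqrt{\log}$ Competitive Ratio for Private Utility Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shared machine learning clusters run elastic jobs whose utility falls with completion time. Price-based schedulers such as OASiS achieve a logarithmic competitive ratio in total utility, and posted prices give users no reason to misreport. We determine the best ratio attainable under this incentive requirement. Consider $C$ identical workers, a horizon $T$ and peak utilities in $[1,U]$, and let $\lambda=\log(2CTU)$. Arrival times and job sizes are public, and results may be held until their promised time. Utility curves are private and non-increasing, and they do not drop before $1+\varepsilon$ times the job's shortest running time, for a fixed $\varepsilon>0$. We give a randomized, universally truthful mechanism with competitive ratio $O(\sqrt\lambda)$. We prove a matching $\Omega(\sqrt\lambda)$ bound for all mechanisms that are truthful in expectation, even with unit jobs and a constant factor of extra capacity. Deterministic truthful mechanisms have ratio $\Omega(\lambda)$.

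## I. Introduction

A data-parallel training job can use a different number of workers in each time slot, and its value to its owner depends on when it ends. The cluster operator must decide which jobs to run, and how fast, without knowing what will arrive next.

Bao, Peng, Wu and Li [1] modelled this problem with arbitrary non-increasing utility curves. Their algorithm, OASiS, prices every future slot and gives each arriving job the schedule that maximizes utility minus cost. For small demands, its competitive ratio is logarithmic in the cluster size, the horizon and the range of utilities.

OASiS has a further property, which [1] does not discuss. If its price bounds are fixed in advance and the cost is actually charged, it is a posted-price mechanism, so no owner gains by misreporting a curve. This matters because an operator can profile a job's size but cannot measure its urgency.

Is the logarithm the cost of eliciting these curves? Constant ratios are known for public curves with a little extra speed [2], [3], and for private values with hard deadlines and slack [4]. For arbitrary private curves, we know of no earlier sublogarithmic guarantee.

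We show that the answer lies strictly between constant and logarithmic. Let $\lambda=\log(2CTU)$. The following results hold for identical workers, public arrival times and sizes, and any fixed slack $\varepsilon>0$.

1. A randomized, universally truthful mechanism is $O(\sqrt\lambda)$-competitive. Jobs need not be small (Theorems 1–3).
2. Every mechanism that is truthful in expectation has ratio $\Omega(\sqrt\lambda)$. This holds even if it may preempt and drop jobs, compute payments in hindsight, and use a constant factor more capacity (Theorem 4).
3. Every deterministic truthful mechanism has ratio $\Omega(\lambda)$ (Theorem 5).

Thus $\Theta(\sqrt\lambda)$ is the optimal truthful ratio as a function of $\lambda$. The upper bound extends to workers and parameter servers with $R$ resource types, at the cost of a factor $O(R)$, when each pool has identical servers and jobs have bounded size (Corollary 1). The results are asymptotic, and the constants are large.

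The mechanism delays its price quotes. A scheduler that quotes on arrival can be made to sell the same period of time at $\Theta(\lambda)$ successively higher prices. Waiting reveals whether prices are about to rise, but the scheduler does not know how long a job can wait. We construct $O(\sqrt\lambda)$ candidate waits from the price history and give each job one at random. Together, these waits search for the time scale on which prices are rising. As a result, each period is effectively sold at only $O(\sqrt\lambda)$ price levels.

The lower bound rests on an inequality implied by truthfulness. At each time scale, consider the probability that later arrivals cancel a job's service. These probabilities, evaluated at suitably related reports, sum to at most one. Hence a mechanism must commit early at almost every scale.

## II. Related Work

### A. Scheduling and Pricing in Clusters

Exponential prices for online admission go back to Awerbuch, Azar and Plotkin [5]. Awerbuch, Azar and Meyerson [6] turn online algorithms into posted-price mechanisms at a logarithmic loss. OASiS [1] and the cloud pricing schemes of Zhang, Li and Wu [7] belong to this line, in which decisions are made on arrival.

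With tight deadlines, no constant ratio is possible even without incentives [8]. Lucier et al. [9] obtain a constant ratio under deadline slack, and show that commitment on arrival rules this out. Pruhs and Stein [2] and Im and Moseley [3] treat public utility curves with speed augmentation.

### B. Truthful Online Mechanisms

The closest positive result is due to Azar et al. [4]. They give a truthful constant-competitive mechanism for hard deadlines with slack, holding each result until its deadline. They also allow certain misreports of arrival time and size, which we do not. Theorem 4 shows that a constant ratio cannot extend to general curves.

Lavi and Nisan [10] and Devanur, Sivan and Syrgkanis [11] prove strong impossibility results for deterministic multi-parameter online auctions. Theorem 5 is in their spirit. Cole, Dobzinski and Fleischer [12] give a randomized logarithmic mechanism for private departure times. Feldman et al. [13] prove a nearly logarithmic lower bound for prompt, universally truthful matching of online items. Theorem 4 assumes neither promptness nor universal truthfulness.

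We use several known tools. Setting prices from a discarded sample of bidders comes from random sampling auctions [14], and tossing the sampling coin after computing a bidder's choice follows Korula and Pál [15]. Algorithm 2 and its analysis adapt [4], [9]. The lower bounds use convexity of truthful payoffs [16] and the usual batches of doubling value.

## III. Problem Model

### A. Cluster and Jobs

Slot $t$ is the interval $[t,t+1)$, and $C$ identical workers are available in each slot. Job $j$ arrives at an integer time $a_j\in[0,T)$ and needs an integer number $p_j$ of worker-slots. In each slot it can use any number of workers up to $N_j\le\min(p_j,C)$. This is the model of [1] with one bottleneck resource.

If the result is delivered at time $a_j+D$, the job has utility $f_j(D)\ge0$. The function $f_j$ is non-increasing on the positive integers, satisfies $1\le f_j(1)\le U$, and vanishes for $D>T$. An undelivered job has utility zero. We call $D$ the *delay* and $[a_j,a_j+D]$ the *window*. Logarithms are in base 2.

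| Symbol | Meaning |
|---|---|
| $\ell_j=\lceil p_j/N_j\rceil$ | shortest running time |
| $x_j=p_j/C$ | volume, in slots of the whole cluster |
| $e_j=\lfloor(1+\varepsilon)\ell_j\rfloor$ | shortest running time with slack |
| $\lambda=\log(2CTU)$ | size parameter |

**Slack assumption.** For a fixed $\varepsilon\in(0,1]$, we have $f_j(D)=f_j(1)$ whenever $D\le e_j$.

For *unit jobs* ($p_j=N_j=1$) and $\varepsilon<1$, this imposes no restriction.

### B. Mechanisms

A mechanism knows $C,T,U$ and $\varepsilon$. When job $j$ arrives, the mechanism observes $a_j,p_j,N_j$ and receives a report of $f_j$. It may preempt or abandon jobs, and it may hold a finished result. Deliveries at time $t$ precede the arrivals at time $t$. Payments may depend on the whole input. A job's *payoff* is its utility minus its payment.

A mechanism is *truthful in expectation* if the true report maximizes each job's expected payoff, for every fixed sequence of other jobs and reports. It is *universally truthful* if the true report is optimal for every outcome of its coins. All rules are assumed measurable.

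### C. Offline Optimization Problem

Let $\mathrm{OPT}$ be the largest total utility of a feasible schedule. Inputs are nonempty, so $\mathrm{OPT}\ge1$. A mechanism is $r$-competitive if its expected total utility is at least $\mathrm{OPT}/r$ on every input fixed in advance.

Fix an optimal schedule. For a job with positive utility in it, let $D_j^*$ be the maximum of its delay and $e_j$. By the slack assumption, its utility is $f_j(D_j^*)$. Call the job *light* if $D_j^*\ge\lambda^3x_j$, and *heavy* otherwise. This splits the optimum as
$$\mathrm{OPT}=\mathrm{OPT}_{\rm light}+\mathrm{OPT}_{\rm heavy}.$$

## IV. Online Algorithm

Our mechanism, DQ (delayed quotes), tosses one fair coin and then runs either Algorithm 1 or Algorithm 2 on the entire input.

For the upper bound, including the definition of light jobs, we round $\lambda$ up to an integer that exceeds a sufficiently large constant depending on $\varepsilon$. Set
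$$c=\lceil600\sqrt\lambda/\varepsilon\rceil,\qquad b=\lceil\sqrt\lambda\rceil,\qquad\rho=\lceil\lambda^{1/3}\rceil .$$

### A. Prices and Waits

Algorithm 1 keeps virtual queues $Q_0,\dots,Q_{2\lambda}$. They start empty, and each drains at unit rate while it is positive. To *book* an amount $y$ at level $m$ is to add $2^{m-k}y$ to $Q_k$ for every $k\le m$. Define
$$\pi_m=4^{m-\lambda},\qquad \mathrm{lev}(D)=\min\{m:Q_m\le D\}.$$
The current price of delay $D$ for job $j$ is $\pi_{\mathrm{lev}(D)}x_j$. Every booking will satisfy $\pi_mx_j\le U$, and hence $\pi_m\le2^\lambda$. So $Q_{2\lambda}$ stays empty and $\mathrm{lev}$ is well defined.

An integer delay $D$ is *admissible* for $j$ if $\max(e_j,\lambda^3x_j)\le D\le T$. Consider the queues just before $j$ arrives. The *ticket* of $j$ is a pair $(m_j,D_j)$ with $D_j$ admissible and
$$Q_{m_j}\le D_j,\qquad f_j(D_j)\ge\pi_{m_j+5}\,x_j . \tag{1}$$
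We take the largest possible $m_j$, and then the smallest $D_j$. If no such pair exists, the job has no ticket.

The multiples of $b$ in $[0,2\lambda)$ are called *anchors*. For an anchor $g$, let $q_g(t)$ be the value of $Q_g$ before the arrivals at time $t$, with $q_g(t)=0$ for $t\le0$. Let $z_g(t)$ be the largest integer $z\ge1$ such that
$$q_g(t')\ge z\quad\text{for all integers }t'\in(t-z,t].$$
If there is none, let $z_g(t)=1$. Put $\zeta_g(t)=\lfloor\log_\rho z_g(t)\rfloor$. The list of waits at time $t$ is
$$\mathcal W(t)=\{0\}\cup\big\{\rho^{\zeta_g(t)+i}:\ g\text{ an anchor},\ i\in\{-4,\dots,1\}\cup\{\rho,\rho^2\},\ \zeta_g(t)+i\ge0\big\}.$$
It has at most $16\sqrt\lambda+9\le c$ elements. For job $j$, delay $D$ is *served* by the largest wait in $\mathcal W(a_j)$ that is at most $\varepsilon D/4$.

### B. Online Algorithm

The algorithm maintains the following *guard* for every interval $J\subseteq[0,2T]$ with integer endpoints:
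$$\text{the sold jobs with windows inside }J\text{ have total volume at most }\varepsilon|J|/24. \tag{2}$$

**Algorithm 1.** At each integer time $t$, perform these steps.

1. *Arrivals.* For each arriving job $j$ in order, toss a fair coin.
   - On heads, $j$ is a **scout**. If it has a ticket, book $x_j$ at level $m_j$. Reject $j$.
   - On tails, $j$ is a **customer**. Draw $i$ uniformly from $\{1,\dots,c\}$. If $\mathcal W(t)$ has an $i$-th smallest element $w$, give $j$ an appointment at time $t+w$. Otherwise reject $j$.
2. *Appointments.* Take the customers with appointment $t$ in order of arrival. Offer each, at current prices, all admissible delays that its wait serves and whose sale would preserve (2). If some offer has nonnegative reported payoff, sell a delay $D$ of largest reported payoff, charge its price, and book $cx_j$ at level $\mathrm{lev}(D)$. Otherwise reject the customer.
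3. *Execution.* Take the sold, unfinished, unexpired jobs in increasing order of sold delay, breaking ties by arrival. Give each as many of the remaining workers as it can use. A job sold delay $D$ is delivered exactly at time $a_j+D$.

### C. Subroutine for Heavy Jobs

A heavy job has only $O(\log\lambda)$ possible scales of parallelism and of delay, so we can afford to guess both.

**Algorithm 2.** Draw $i$ and $k$ independently and uniformly from $\{0,\dots,\lfloor3\log\lambda\rfloor\}$. Put $\eta=2^i$ and $\gamma=1+8/\varepsilon$.

Give job $j$ the delay $\bar D_j=2^ke_j$ and the value $v_j=f_j(\bar D_j)$. Keep only the jobs with $v_j>0$ and $1/(2\eta)<N_j/C\le1/\eta$. The *class* of $j$ is $\lfloor\log_\gamma(v_j/\ell_j)\rfloor$. Until it is started, $j$ is *waiting* in slots $a_j,\dots,a_j+\lfloor\varepsilon\bar D_j/4\rfloor$. In each slot, do the following.

1. Scan the waiting jobs in decreasing order of class, breaking ties by arrival. Start a job if fewer than $\eta$ started, unfinished jobs have class at least its own.
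2. Order the started, unfinished jobs by decreasing class, and then by order of starting. Run the first $\eta$ of them at full parallelism, even if they are late.

If $j$ finishes by time $a_j+\bar D_j$, deliver it at that time and charge the infimum of the values $v_j$ with which it would have done so. Other jobs receive nothing and pay nothing.

### D. Theoretical Analysis

Theorems 1–3 concern the model of Section III.

**Theorem 1 (Correctness and Truthfulness).** *DQ produces a feasible schedule and delivers every job that it charges. It is universally truthful in the utility curves, and truthful jobs have nonnegative payoff.*

**Theorem 2 (Polynomial Running Time).** *DQ runs in time polynomial in $T$, $\lambda$ and the number of jobs.*

Both proofs are in Appendix B.

**Theorem 3 (Competitive Ratio).** *For every fixed slack $\varepsilon\in(0,1]$, DQ is $O(\sqrt\lambda)$-competitive. The constant depends only on $\varepsilon$.*

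Appendix C gives the proof. Its main step, Lemma 3, bounds how often a period of time can be resold.

Now consider $H$ identical worker servers and $H'$ identical hosts for parameter servers, with $R$ resource types. As in [1], placements may change between slots. Job $j$ needs at least $\lceil\beta_jy\rceil$ parameter servers when it has $y$ workers, where $0<\beta_j\le1$. Let $\omega_j$ and $\omega'_j$ be the largest fraction of any resource of a machine that one worker and one parameter server occupy, respectively. Define the *share* of $j$ as
$$s_j=2\max\{N_j\omega_j/H,\ \lceil\beta_jN_j\rceil\omega'_j/H'\}.$$

**Corollary 1 (Several Resources).** *Suppose the demands are public, $\omega_j,\omega_j'\le1/2$, and $1/C\le s_j\le1/2$ for a known number $C$. For fixed slack $\varepsilon$, there is a universally truthful $O(R\sqrt{\log(2RCTU)})$-competitive mechanism.*

See Appendix D for the proof.

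## V. Performance Limits

Both lower bounds use unit jobs and hold for every $\varepsilon\in(0,1]$.

**Theorem 4 (Randomized Mechanisms).** *Let $h\ge2$ be an integer, $T=2^{4h^2}$ and $U=4T$. Consider a mechanism that is truthful in expectation and can process $\sigma C$ unit jobs per slot, while the optimum can process $C$. Its competitive ratio is at least $h/(32(1+\sigma))$. For constant $\sigma$ and any $C\le T$, this is $\Omega(\sqrt\lambda)$.*

**Theorem 5 (Deterministic Mechanisms).** *Let $h\ge2$ be an integer, $T=4h$ and $U=h(h+1)2^{h+3}C$. Every deterministic truthful mechanism has competitive ratio at least $h/8$. For any $C\le2^h$, this is $\Omega(\lambda)$.*

The proofs are in Appendix E.

These losses are caused by incentives. For unit jobs with public curves, serving the $C$ currently most valuable jobs in each slot is 2-competitive. Indeed, take a job that the optimum serves in slot $t$. Either the greedy rule serves it no later, or it is worth no more than each of the $C$ greedy jobs in that slot.

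## VI. Conclusion

For elastic jobs with slack, public sizes and arrival times, and private utility curves, the optimal truthful competitive ratio on identical workers is $\Theta(\sqrt{\log(2CTU)})$ as a function of the product $CTU$. Randomly delayed quotes attain this ratio, while deterministic mechanisms cannot improve on the logarithm. We have not determined the separate dependence on $C$, $T$ and $U$. We also leave open heterogeneous servers and private arrival times.

## Appendix A: Properties of the Prices

Several events can occur at the same time. A *moment* is a point of the execution between events, and $\mathrm{lev}_u$ is the level function at moment $u$. Let $B=\sum\pi_my$, summed over all bookings. Let $\mathrm{busy}_k$ be the total time during which $Q_k>0$.

**Lemma 1.**

(a) *At every moment, $Q_m\ge2Q_{m+1}$. Hence $\mathrm{lev}(D/2)\le\mathrm{lev}(D)+1$.*

(b) *If moment $u'$ follows $u$ by at most $\tau$ time, then $\mathrm{lev}_{u'}(D)\ge\mathrm{lev}_u(D+\tau)$.*

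(c) *Take any set of bookings made within a period of length $\tau$, at levels at least $k$, each when $Q_k\le L$. The sum of $2^{m-k}y$ over all but the last of them is at most $L+\tau$.*

(d) $\sum_k\pi_k\,\mathrm{busy}_k\le2B$.

*Proof.* Booking and draining both preserve (a). A queue loses at most $\tau$ in time $\tau$, which gives (b). The same fact gives (c), by considering $Q_k$ just before the last booking. For (d), $\mathrm{busy}_k$ equals the total amount added to $Q_k$, and $\sum_{k\le m}\pi_k2^{m-k}\le2\pi_m$. ∎

**Lemma 2.** *If $D\ge e_j$, every integer $n\le\varepsilon D/2$ satisfies $n\le D-\ell_j$.*

*Proof.* If $D\ge2\ell_j$, then $n\le D/2\le D-\ell_j$. Otherwise $n\le\lfloor\varepsilon\ell_j\rfloor=e_j-\ell_j$. ∎

## Appendix B: Proofs of Theorems 1 and 2

**Algorithm 1.** Fix all coins. A scout receives nothing, whatever it reports. A customer's report is first read at its appointment, where it selects a best option from a menu that does not depend on that report. This gives truthfulness and nonnegative payoff, provided sales are honored.

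Suppose a job $j$ that was sold delay $D$ is unfinished at time $a_j+D$. Call a slot of its window *blocked* if it starts at or after the appointment and $j$ gets fewer than $N_j$ workers in it. In a blocked slot, all workers serve $j$ or jobs of higher priority. The windows of these jobs lie in $[a_j-D,a_j+2D]$. By (2), at most $\varepsilon D/8$ slots are blocked.

The wait is at most $\varepsilon D/4$. By Lemma 2, at least $\ell_j$ slots remain in which $j$ gets $N_j$ workers. This is a contradiction.

**Algorithm 2.** Any $\eta$ retained jobs fit together, so the schedule is feasible. Only $v_j$ matters to job $j$, and payments are thresholds. It therefore suffices to show that a delivered job is still delivered when its class rises from $\kappa$ to $\kappa'>\kappa$.

A class is never affected by lower classes. Until $j$ starts in the second run, the other jobs of class at least $\kappa'$ therefore behave identically in both runs. When $j$ started in the first run, fewer than $\eta$ of them were started and unfinished. So $j$ starts no later in the second run.

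From then on, the jobs ahead of $j$ in the second run are those of class above $\kappa'$ and those of class $\kappa'$ started before it. They behave identically in both runs, and all of them are ahead of $j$ in the first run. Hence, until it finishes, $j$ runs in every slot in which it ran before. This proves Theorem 1.

**Running time.** Only $2T$ slots matter. Tickets, waits and menus are found by enumerating $O(\lambda)$ levels, $T$ delays and $O(T^2)$ intervals. A threshold in Algorithm 2 is found by simulating one run for each position of the job's class relative to the other classes. This proves Theorem 2. ∎

## Appendix C: Proof of Theorem 3

### A. Preliminaries

Put $K=6+\lceil3\log\lambda\rceil$. Consider a sale of delay $D$ at level $m$, and let $u$ be the moment just before the buyer arrived. The sale is *announced* if $m<\mathrm{lev}_u(D)+K$. The booked amount of any sale satisfies $y=cx_j\le cD/\lambda^3\le D$.

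**Lemma 3.** *Let $J=[s,s+\Lambda]$ have integer endpoints. For every outcome of the coins, the announced sales with windows inside $J$ book a total amount of at most $6\sqrt\lambda\,\Lambda$.*

*Proof.* We consider only these sales. For a moment $u$ in $J$, let $r(u)$ be the largest value of $\mathrm{lev}(2\Lambda)$ between the beginning of time $s$ and $u$. The moments with $r(u)=r$ form *epoch* $r$, of duration $\tau_r$. There are at most $2\lambda+1$ epochs, and $\sum_r\tau_r\le\Lambda$. A sale belongs to the epoch of the moment just before it.

A sale in epoch $r$ finds $Q_r\le2\Lambda$. Its delay is at most $\Lambda$, so its level $m$ is at least $r$ by Lemma 1(b). By Lemma 1(c), any set of sales in epoch $r$ satisfies
$$\sum_{\text{all but the last}}2^{m-r}y\le3\Lambda. \tag{3}$$

*Step 1: early epochs.* Let $r_0$ be the first epoch, and let $g$ be the smallest multiple of $b$ with $g\ge r_0$. At most $b$ epochs have $r\le g$. By (3), their sales book at most $4b\Lambda$.

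*Step 2: short delays.* Consider the sales in epoch $r$ with $D<\Lambda/\lambda$. By Lemma 1(c), those at any single level book at most $\tau_r+2\Lambda/\lambda$. By (3), those at levels $m\ge r+\log\lambda$ together book at most $4\Lambda/\lambda$. Summing over the remaining $\lceil\log\lambda\rceil$ levels and over all epochs gives $O(\Lambda\log\lambda)$.

The other sales have $D\ge\Lambda/\lambda$ and lie in epochs after $g$. If there are any, then $g$ is an anchor. Split them into $O(\log\lambda)$ groups of the form $\Delta\le D<2\Delta$, where $\Lambda/\lambda\le\Delta\le\Lambda$, and fix one group. The *span* of a sale is the set of integers from the buyer's arrival time to its appointment time, inclusive.

*Step 3: the sales whose spans contain a given time $t$ book $O(K\Delta)$.* Let $u$ be the moment between the arrivals and the appointments at time $t$, and put $m_0=\mathrm{lev}_u(4\Delta)$.

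Each wait is at most $D/4$. By Lemma 1(b), the level of such a sale is at least $\mathrm{lev}_u(5D/4)\ge m_0$. By Lemma 1(a) and (b), the value of $\mathrm{lev}(D)$ at the buyer's arrival was at most
$$\mathrm{lev}_u(3D/4)\le\mathrm{lev}_u(\Delta/2)\le m_0+3.$$
The sales are announced, so they use at most $K+3$ levels. They all occur within time $\Delta/2$ after $t$. By Lemma 1(c), each level contributes at most $2\Delta+\Delta/2+2\Delta\le5\Delta$.

*Step 4: a family of disjoint spans has size $O(\rho\Lambda/(\varepsilon\Delta))$.* Let $t_g$ be the first time in $J$ at which $Q_g$ exceeds $2\Lambda$. Then $q_g(s)\le2\Lambda$, and $q_g(t)>\Lambda$ for $t_g<t\le s+\Lambda$. The definition of $z_g$ gives
$$z_g(t)\le2\Lambda\ \ \text{for }t\in J,\qquad z_g(t')\ge t'-t\ \ \text{for }t_g<t<t'\le s+\Lambda. \tag{4}$$
Every span in the family ends at or after $t_g$, so at most one begins at or before $t_g$. Discard that one.

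Put $i^*=\lfloor\log_\rho(\varepsilon\Delta/4)\rfloor$. The number of spans with at least $\rho^{i^*}$ elements is at most
$$(\Lambda+1)/\rho^{i^*}\le8\rho\Lambda/(\varepsilon\Delta).$$

Now take a span with fewer elements, which forces $i^*\ge1$. Let $a$ be its arrival time and put $\zeta=\zeta_g(a)$. Its wait is the largest element of $\mathcal W(a)$ not exceeding $\varepsilon D/4$. Since $\rho^{i^*}\le\varepsilon D/4$, it follows that $\rho^{i^*}\notin\mathcal W(a)$. Using (4), $\rho^3\ge\lambda$ and $\rho\ge8/\varepsilon$, we also have
$$\rho^\zeta\le2\lambda\Delta<(8\lambda/\varepsilon)\rho^{i^*+1}\le\rho^{i^*+5}.$$
Thus $i^*\ge\zeta-4$. The list contains all nonnegative exponents from $\zeta-4$ to $\zeta+1$, so the *gap* $i^*-\zeta$ is at least 2.

Let $\delta$ be the largest of $1,\rho,\rho^2$ that does not exceed the gap. Then $\rho^{\zeta+\delta}\in\mathcal W(a)$, so the wait is at least $\rho^{\zeta+\delta}$. Any later span in the family starts at a time $a'>a+\rho^{\zeta+\delta}$. By (4), $\zeta_g(a')\ge\zeta+\delta$.

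So the gap falls by at least $\delta$ from each such span to the next. It starts at no more than $i^*\le\lambda\le\rho^3$. Each of the three values of $\delta$ therefore occurs at most $\rho$ times, and there are at most $3\rho$ such spans. This completes Step 4.

A finite family of intervals can be pierced by as many points as the size of its largest disjoint subfamily. By Steps 3 and 4, each group books $O(K\rho\Lambda/\varepsilon)$. The total is at most
$$4b\Lambda+O\big(\varepsilon^{-1}\lambda^{1/3}\log^2\lambda\big)\Lambda\le6\sqrt\lambda\,\Lambda. \qquad∎$$

A job with a ticket is *matched* if it is a customer and its wait serves $D_j$. Given the history before its arrival, such a job is a scout with probability $1/2$ and is matched with probability exactly $1/(2c)$.

**Lemma 4.** *Mark some jobs with tickets, each of volume at most $w$, deciding on each job before its coins are tossed. Let $Z$, $S$ and $Y$ be the total volumes of the marked jobs, the marked scouts and the marked matched jobs. For $\theta>0$,*
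$$\Pr[Z>4S+4w\theta]\le e^{-\theta},\qquad\Pr[Y>Z/c+w\theta]\le e^{-\theta}.$$

*Proof.* For $x\in[0,1]$, we have $(1+e^{-x})/2\le e^{-x/4}$ and $1+(e^x-1)/(2c)\le e^{x/c}$. Hence $\exp((Z/4-S)/w)$ and $\exp((Y-Z/c)/w)$, computed along the arrivals, are supermartingales starting at 1. Apply Markov's inequality. ∎

**Lemma 5.** *There is an event $\mathcal G$ of probability at least $1-2^{-10\lambda}$ on which the following hold.*

(a) *For every interval $J$ and level $m$, the matched jobs with $m_j=m$ and $[a_j,a_j+D_j]\subseteq J$ have volume at most $13|J|/c$.*

(b) *The guard never removes an offer.*

*Proof.* It suffices to treat intervals in $[0,2T]$ with integer endpoints, of which there are at most $4^\lambda$. We use Lemma 4 with $w=|J|/\lambda^3$ and $\theta=10\lambda$.

For (a), mark the jobs with $m_j=m$ and $[a_j,a_j+D_j]\subseteq J$. Each finds $Q_m\le|J|$, so $S\le3|J|$ by Lemma 1(c). Outside the two exceptional events,
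$$Y\le12|J|/c+50|J|/\lambda^2\le13|J|/c.$$

For (b), fix a level $k$. Mark the jobs that arrive in $J$, have volume at most $w$, find $Q_k\le|J|$, and have $m_j\ge k+K-5$. Since $2^{K-5}\ge2\lambda^3$, Lemma 1(c) gives $S\le2|J|/\lambda^3$. Outside one exceptional event, $Z\le48|J|/\lambda^2$.

Now take an unannounced sale of delay $D$ at level $m$, with window inside $J$. At the buyer's arrival, $Q_{m-5}\le Q_{m-K}\le D$. Also $f_j(D)\ge\pi_mx_j$. By (1), $m_j\ge m-5$, so the buyer is marked for $k=m-K$. The unannounced sales inside $J$ therefore have volume at most $96|J|/\lambda$.

By Lemma 3, the announced sales inside $J$ have volume at most $6\sqrt\lambda|J|/c\le\varepsilon|J|/100$. One more sale adds at most $|J|/\lambda^3$, so it would preserve (2).

The exceptional events have total probability at most $6\lambda\,4^\lambda e^{-10\lambda}\le2^{-10\lambda}$. ∎

Let $\mathrm{ALG}_1$ and $\mathrm{ALG}_2$ be the total utilities of the two algorithms.

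**Lemma 6.** $\mathrm{OPT}_{\rm light}\le O(c)\,\mathbb E[\mathrm{ALG}_1]+1/2$.

*Proof.* Give each ticket the value $\pi_{m_j}x_j$. Let $V$, $V_{\rm sc}$ and $V_{\rm mt}$ be the total ticket values of all jobs, of the scouts and of the matched jobs. Then
$$\mathbb E[V_{\rm sc}]=c\,\mathbb E[V_{\rm mt}]=\mathbb E[V]/2,\qquad B\le V_{\rm sc}+c\,\mathrm{ALG}_1. \tag{5}$$
The inequality holds because no buyer pays more than its utility.

*Tickets are covered by the algorithm.* Call a matched job *outbid* if $Q_{m_j+4}>D_j$ at its appointment. On $\mathcal G$, any other matched job is offered $D_j$ at a price of at most $\pi_{m_j+4}x_j$. By (1), its payoff is at least its ticket value.

For an outbid job with $m_j=m$, the queue $Q_{m+4}$ stays positive for at least $D_j$ time after the appointment. Let $P$ be the busy period containing that stretch. The window $[a_j,a_j+D_j]$ lies in $P$ extended to the left by $|P|$. By Lemma 5(a), the outbid jobs of level $m$ thus have volume at most $26\,\mathrm{busy}_{m+4}/c$.

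By Lemma 1(d), all outbid tickets together have value at most $52B/(4^4c)\le B/(2c)$. So $\mathrm{ALG}_1\ge V_{\rm mt}-B/(2c)$ on $\mathcal G$. With (5), this gives
$$\tfrac32c\,\mathrm{ALG}_1\ge cV_{\rm mt}-V_{\rm sc}/2\quad\text{on }\mathcal G. \tag{6}$$

To handle the complement of $\mathcal G$, mark all jobs with tickets and take $w=2^\lambda$. Applying Lemma 1(c) to each level gives $S\le6\lambda2^\lambda$. Also $V\le2^\lambda Z$. Lemma 4 then yields $\mathbb E[V^2]=O(\lambda^22^{4\lambda})$. By Cauchy–Schwarz, $\mathbb E[V\mathbf 1_{\mathcal G^c}]\le4^{-\lambda}$. Taking expectations in (6) and using (5), we get
$$\mathbb E[V]\le6c\,\mathbb E[\mathrm{ALG}_1]+4c\,4^{-\lambda}. \tag{7}$$

*The optimum is covered by tickets and bookings.* The light jobs with $f_j(D_j^*)<\pi_5x_j$ contribute at most $2T\pi_5\le4^52^{-\lambda}$. For any other light job, let $m$ be the largest level with $\pi_{m+5}x_j\le f_j(D_j^*)$. Its utility is less than $4^6\pi_mx_j$, and $D_j^*$ is admissible. There are two cases.

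- If $Q_m\le D_j^*$ at its arrival, then $m_j\ge m$. These jobs contribute at most $4^6V$.
- Otherwise $Q_m>0$ whenever the optimal schedule runs the job. For each $m$, such jobs have volume at most $\mathrm{busy}_m$. By Lemma 1(d), they contribute at most $4^6\cdot2B$ in total.

Hence $\mathrm{OPT}_{\rm light}\le4^6(3V+2c\,\mathrm{ALG}_1)+4^52^{-\lambda}$. Take expectations and apply (7). The additive terms sum to at most $1/2$ for large $\lambda$. ∎

**Lemma 7.** $\mathrm{OPT}_{\rm heavy}\le O(\varepsilon^{-2}\log^2\lambda)\,\mathbb E[\mathrm{ALG}_2]$.

*Proof.* A heavy job has $\ell_j\le D_j^*<\lambda^3\ell_jN_j/C$. So $N_j/C>\lambda^{-3}$ and $D_j^*<\lambda^3e_j$. Some pair $(i,k)$ therefore retains it with $\bar D_j\le D_j^*<2\bar D_j$, and then $v_j\ge f_j(D_j^*)$.

Fix a pair, and let $\mathcal O$ be the set of heavy jobs assigned to it in this way. It suffices to show that $\sum_{j\in\mathcal O}v_j=O(\varepsilon^{-2})\,\mathrm{ALG}_2$ when this pair is drawn.

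Let $W_\kappa$ be the sum of $\ell_j$ over the started jobs of class $\kappa$, and put $\Phi=\sum_\kappa\gamma^\kappa W_\kappa$. The started jobs have total value at most $\gamma\Phi$.

Each class has at most $\eta$ started, unfinished jobs. So in any slot, the number of them that are idle is at most the number of running jobs of higher class. By Lemma 2, a started job that is late was idle for more than $\varepsilon\ell_j/4$ slots. The late jobs therefore contribute at most
$$\frac4\varepsilon\sum_\kappa\gamma^\kappa\sum_{\kappa'>\kappa}W_{\kappa'}=\frac{4\Phi}{\varepsilon(\gamma-1)}=\frac\Phi2$$
to $\Phi$. Hence $\mathrm{ALG}_2\ge\Phi/2$.

Let $E_\kappa$ be the set of slots in which $\eta$ jobs of class at least $\kappa$ run. Then $\eta|E_\kappa|\le\sum_{\kappa'\ge\kappa}W_{\kappa'}$.

Consider the jobs of $\mathcal O$ in class $\kappa$ that never start. All their waiting slots lie in $E_\kappa$, so $E_\kappa$ fills at least an $\varepsilon/8$ fraction of each interval $[a_j,a_j+2\bar D_j]$. A minimal subfamily with the same union covers no point more than twice. The union therefore has length at most $16|E_\kappa|/\varepsilon$.

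The optimum runs these jobs inside that union, and $x_j\ge\ell_jN_j/(2C)\ge\ell_j/(4\eta)$. So their running times $\ell_j$ sum to at most $(64/\varepsilon)\sum_{\kappa'\ge\kappa}W_{\kappa'}$. Multiplying by $\gamma^{\kappa+1}$ and summing over $\kappa$ bounds the value of the unstarted jobs of $\mathcal O$ by $128\gamma\Phi/\varepsilon$. ∎

### B. Proof of Theorem 3

Since $\mathrm{OPT}\ge1$, Lemmas 6 and 7 give
$$\mathrm{OPT}/2\le O(c)\,\mathbb E[\mathrm{ALG}_1]+O(\varepsilon^{-2}\log^2\lambda)\,\mathbb E[\mathrm{ALG}_2].$$
Both coefficients are $O(\sqrt\lambda)$ for fixed $\varepsilon$, and DQ runs each algorithm with probability $1/2$. ∎

## Appendix D: Proof of Corollary 1

Take $\lambda\ge\log(2RCTU)$, replace $N_j/C$ by $s_j$, and put $x_j=s_j\ell_j\ge1/C$. Run jobs only at full parallelism.

Any set of jobs with total share at most 1 can be placed. To see this, treat $\omega_j$ and $\omega_j'$ as one-dimensional sizes. First fit fails only when every machine in a pool is more than half full, and the total size is at most half of the pool.

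In Step 3 of Algorithm 1, run the longest prefix of the priority order whose total share is at most 1. Whenever a job is blocked, jobs of higher priority with total share above $1/2$ are running. By (2), at most $\varepsilon D/4$ slots are blocked, so Lemma 2 still guarantees delivery.

Appendix C uses the capacity limit of the optimum in only one way: jobs run inside a time set of measure $\tau$ have volume at most $\tau$. We show that this now holds with $16R\tau$.

For $1\le y\le N_j$, we have $\lceil\beta_jN_j\rceil\le2(N_j/y)\lceil\beta_jy\rceil$. A job with $y$ workers therefore takes at least a fraction $s_jy/(4N_j)$ of one of the $2R$ pooled resources. Since $p_j/N_j\ge\ell_j/2$, these fractions sum to at least $x_j/8$ over the slots of a completed job. This gives the bound $16R\tau$. The competitive ratio grows by a factor $O(R)$, and the additive terms remain below $1/2$ because $2RT\le2^\lambda$. ∎

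## Appendix E: Proofs of Theorems 4 and 5

### A. Preliminaries

In this appendix, utilities are written as functions of the delivery time. Fix a job. Let $X_d(f;I)$ be the probability that it is delivered by time $d$ when it reports $f$ and the rest of the input is $I$.

**Lemma 8.** *Let the mechanism be truthful in expectation, and let $I$ and $I'$ have the same arrivals before time $t$. Let $f_\xi=f+\xi v\mathbf 1[\,\cdot\le d\,]$, where $v>0$ and $\xi\in[1,2]$. Let $g$ vanish after time $t$, and suppose $f_\xi+\theta g$ is a valid utility for all $\theta\in[0,1]$. Then, for almost every $\xi$,*
$$X_d(f_\xi;I)-X_d(f_\xi;I')=X_d(f_\xi+g;I)-X_d(f_\xi+g;I').$$

*Proof.* Let $u(f;I)$ be the truthful expected payoff. It is a supremum of affine functions of $f$, one for each report. Along a segment it is convex and Lipschitz. Its derivative in direction $g$ is almost everywhere the expected value of $g$ at the delivery time.

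Deliveries up to time $t$ have the same distribution under $I$ and $I'$. Integrating over $\theta$ therefore gives
$$u(f_\xi+g;I)-u(f_\xi;I)=u(f_\xi+g;I')-u(f_\xi;I').$$
Differentiate in $\xi$ and divide by $v$. ∎

### B. Proof of Theorem 4

**The input distribution.** Put $\Gamma=2^{4h}$, so that $T=\Gamma^h$. We build a tree of time intervals. The root is $[0,T)$ and has level $h$. A node of level $l$ has length $\Gamma^l$, and the leaves are single slots.

The children of a node of level $l\ge1$ are its first $2^h(2^h-1)$ consecutive subintervals of length $\Gamma^{l-1}$. They all lie in its first half. They are grouped, in order, into *phases* $1,\dots,h$, where phase $i$ has $2^{h+i-1}$ children.

Each internal node $A$ independently draws $\nu(A)\in\{1,\dots,h\}$ with $\Pr[\nu(A)\ge i]=2^{1-i}$. The root is *active*. A child of $A$ is active if $A$ is active and the child's phase is at most $\nu(A)$. An active internal node has $\mu=h2^h$ active children in expectation.

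Fix a leaf $A_0$ with ancestors $A_1,\dots,A_h$. Let $d_l$ be the end time of $A_l$, and let $i_l$ be the phase of $A_l$ that contains the leaf. Define
$$n_l=\frac{C\Gamma^l}{2^{h+i_l}\mu^{l-1}},\qquad v_l=\frac{CT}{n_l}\qquad(1\le l\le h).$$
Then $C\le n_l\le CT$ and $n_{l+1}/n_l\ge2^{2h+1}/h\ge2h$. It follows that
$$\sum_ln_l\le2CT,\qquad1\le v_l\le T,\qquad\sum_{k>l}v_k\le v_l/h.$$

The leaf has $2CT$ *positions*. Each position independently holds a unit job of type $l$ with probability $n_l/(2CT)$, and is otherwise empty. It also has its own independent multipliers $\xi_1,\dots,\xi_h$, uniform on $[1,2]$. A job of type $l$ has utility
$$\varphi_l=\sum_{k\ge l}\xi_kv_k\mathbf 1[\,\cdot\le d_k\,].$$
These are valid utilities for $U=4T$. All draws are made for all nodes and positions, but only the jobs in active leaves arrive, at the start of their leaf. The expected number of active positions is $P=2CT\mu^h$.

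**The optimum earns at least $hP/16$.** Let $Z_l$ be the number of active leaves under an active node of level $l$, and put $R_l=\mathbb E[Z_l^2]/\mu^{2l}$. A node has at most $4^h$ children, so $R_l\le(4^h+R_{l-1})/\mu$. Since $R_0=1$, induction gives $R_l\le2^h$.

Condition on a node $A$ of level $l$ being active with $\nu(A)=i$. Phase $i$ consists of at least $2^h$ independent subtrees. Its number of active leaves therefore has mean $2^{h+i-1}\mu^{l-1}$ and second moment at most twice the squared mean. So the number $Y$ of type-$l$ jobs in that phase has mean $\bar Y=C\Gamma^l/2$, and $\mathbb E[Y^2]\le3\bar Y^2$.

The second half of $A$ can serve $\min(Y,\bar Y)$ of these jobs, each with utility at least $v_l$. Since $\min(Y,\bar Y)\ge Y-Y^2/(4\bar Y)$, the expected number served is at least $\bar Y/4$. Using $\Pr[\nu(A)=i]\ge2^{-i}$, an active node of level $l$ earns in expectation at least
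$$\sum_{i=1}^h2^{-i}\cdot\tfrac14\,CT\,2^{h+i-1}\mu^{l-1}=CT\mu^l/8.$$
The second halves of distinct internal nodes are disjoint, and level $l$ has $\mu^{h-l}$ active nodes in expectation. Hence $\mathbb E[\mathrm{OPT}]\ge hP/16$.

**The mechanism earns at most $2(1+\sigma)P$.** Fix an active position, its multipliers, and the rest $I$ of the input. Its type is independent of these. A job of type $l$ there has expected utility at most $2v_l(X_{d_l}(\varphi_l;I)+1/h)$. Since $n_lv_l=CT$, the position contributes at most
$$1+\sum_{l=1}^hX_{d_l}(\varphi_l;I). \tag{8}$$

Let $I_l$ be obtained from $I$ by resetting $\nu(A_l)$ to $h$ and keeping all other draws. The inputs $I$ and $I_l$ agree before time $d_{l-1}$, and $\varphi_1-\varphi_l$ vanishes after that time. Apply Lemma 8 to the multiplier $\xi_l$. Almost surely,
$$\begin{aligned}X_{d_l}(\varphi_l;I)-X_{d_l}(\varphi_l;I_l)&=X_{d_l}(\varphi_1;I)-X_{d_l}(\varphi_1;I_l)\\&\le X_{d_l}(\varphi_1;I)-X_{d_{l-1}}(\varphi_1;I).\end{aligned}$$
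The inequality uses $X_{d_l}(\varphi_1;I_l)\ge X_{d_{l-1}}(\varphi_1;I_l)=X_{d_{l-1}}(\varphi_1;I)$.

Summed over $l$, the right side telescopes to at most 1. So (8) is at most
$$2+\sum_{l=1}^hX_{d_l}(\varphi_l;I_l). \tag{9}$$

It remains to sum the terms $X_{d_l}(\varphi_l;I_l)$. Condition on a node $A$ of level $l$ being active, and consider the modified input with $\nu(A)=h$. A position in phase $i$ of $A$ is active in the original input exactly when it is active in the modified input and $\nu(A)\ge i$. The latter event is independent of the modified input, and its probability is
$$2^{1-i}=\frac{n_l}{2CT}\cdot\frac{4T\mu^l}{h\Gamma^l}.$$
The first factor is the probability that the position has type $l$.

Let $F$ be the number of type-$l$ jobs that arrive in $A$ and are delivered by its end in the modified input. The expected sum of $X_{d_l}(\varphi_l;I_l)$ over the active positions of $A$ is then
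$$\frac{4T\mu^l}{h\Gamma^l}\,\mathbb E[F]\le\frac{4\sigma CT\mu^l}{h},$$
because capacity forces $F\le\sigma C\Gamma^l$.

Each level thus contributes at most $2\sigma P/h$. By (9), the mechanism earns at most $2(1+\sigma)P$ in expectation. Comparing this with $hP/16$ proves the theorem. ∎

### C. Proof of Theorem 5

Suppose the ratio is less than $h/8$. For $i=1,\dots,h$, batch $i$ consists of $2hC$ unit jobs arriving at time $2(i-1)$. A job $j$ of batch $i$ has utility $\xi_j2^i$ if delivered by time $4h$, and zero afterwards, where $\xi_j\in[1,2]$. Let $I_k$ consist of the first $k$ batches. All jobs together are worth at most $S=hC2^{h+3}$.

Take a job $j$ in batch $i\le k$, and add a bonus of $hS$ to its utility for delivery by time $2i$. The result is a valid utility. The assumed ratio forces the mechanism to deliver this modified job by time $2i$, in both $I_k$ and $I_h$.

These two inputs agree before time $2i$. By Lemma 8, for almost every $\xi_j$, the unmodified job is delivered by time $4h$ in $I_k$ exactly when it is in $I_h$. By Fubini's theorem, we can fix multipliers for which this holds for all $j$ and $k$.

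Let $n_i$ be the number of jobs of batch $i$ delivered by time $4h$ in $I_h$. Then $\sum_in_i\le4hC$, and
$$\sum_{k=1}^h2^{-k}\,\mathrm{ALG}(I_k)\le\sum_{k=1}^h\sum_{i\le k}2^{i+1-k}n_i\le16hC.$$
So $\mathrm{ALG}(I_k)\le16C\,2^k$ for some $k$. Serving batch $k$ alone earns at least $2hC\,2^k$. The ratio on $I_k$ is therefore at least $h/8$, a contradiction. ∎
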